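# Lower Bounds for Smooth Approximations of Hybrid Optimal Control Problems, and a Change of Clock which Avoids Them

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether smoothing a hybrid optimal control problem lets descent methods solve it. We consider fixed-horizon problems for control-affine systems with transversal guards, boundedly many jumps, and a running cost which is strongly convex in the input. Suppose a strict local minimizer has no simultaneous events, and its input is discontinuous at a jump whose time the input can influence to first order. We show that this minimizer is a limit of stationary points which violate the hybrid maximum principle. From such a point, with optimality gap $E$, any method which descends along line segments on any smoothing with uniform error $\varepsilon\le E$ needs $\Omega(E^{-1/2}\log(1+E/\varepsilon))$ steps to halve the gap. For the relaxations on the hybrid manifold, a gradient tolerance excludes such limits exactly when it is $o(\sqrt\varepsilon)$. We then index the input by a state-dependent clock. The resulting method does not fix the mode sequence, allows intersecting guards and non-invertible resets, and reaches $\delta$-stationarity in $O(\delta^{-2})$ steps. If the minimizer is also unsaturated and has quadratic growth, it halves the gap from the same starting points in $O(1)$ steps.

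## 1. INTRODUCTION

Systems with state-triggered jumps are the standard models for legged robots and other machines which undergo impacts. Their optimal trajectories obey the hybrid maximum principle (Sussmann (1999), Shaikh and Caines (2007)). Computing such trajectories without prescribing the sequence of jumps remains difficult, and a common response is to smooth the dynamics.

The case for smoothing rests on convergence theorems. Stewart and Anitescu (2010) proved convergence of sensitivities for discontinuous differential equations, and Haberkorn and Trélat (2011) studied convergence of optimal solutions and their adjoints. Westenbroek et al. (2021) treated resets by smoothing on the glued state space of Simic et al. (2005). They proposed convergence of gradients as the basis for provably convergent algorithms in the sense of Polak (2012), and left the design of those algorithms open.

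The difficulty is that optimal inputs are typically discontinuous at the instants when the state jumps. Saccon et al. (2014) and Kong et al. (2021) handle the resulting mismatch by extending reference signals across jumps. Hu et al. (2022) track the discontinuity of the input separately, and prove local linear convergence of successive approximations under a contraction condition which holds, for example, for weakly controlled systems. Nurkanović et al. (2020) describe spurious solutions caused by time discretization. To our knowledge, no earlier result limits all smoothings of the continuous-time problem, or gives a global iteration bound for this class of systems without a fixed mode sequence.

We give both, for control-affine systems with transversal guards, boundedly many jumps and strongly convex input costs. Theorem 1 concerns a strict local minimizer without simultaneous events whose input is discontinuous at a controllable jump time. It produces spurious stationary points nearby, and a lower bound which holds for every uniformly accurate smoothing and every choice of search directions. Theorem 2 finds the exact stopping tolerance needed by the relaxations of Westenbroek et al. (2021). Theorem 3 shows that a change of clock avoids the obstruction. Section 4.1 also shows that the gradient convergence asserted in Theorem 1 of Westenbroek et al. (2021) can fail at the optimal input.

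Several ingredients are classical. Rescaling each phase to unit length is used by Xu and Antsaklis (2004) and Dmitruk and Kaganovich (2008). Taking an event function as the independent variable is due to Hénon (1982), and resembles the phase variables of Westervelt et al. (2003). Bounding iterations by counting line segments is an idea used for interior point methods by Allamigeon et al. (2018). All proofs are in the Appendix.

*Preliminaries:* We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, and $\Pi$ for pointwise projection onto the input set $U$. A functional $\Phi$ on $U$-valued functions has gradient $\nabla\Phi(u)\in L^2$ if its directional derivative towards each admissible $u'$ is $\langle\nabla\Phi(u),u'-u\rangle$. Its *residual* is
$$\operatorname{res}(\Phi,u)=\|u-\Pi(u-\nabla\Phi(u))\|,$$
and $u$ is *stationary* if this vanishes. Adjoints are row vectors. Positive constants $c,C$ may change between lines.

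## 2. HYBRID DYNAMICAL SYSTEMS AND THEIR CLOCKS

### 2.1 Hybrid Dynamical Systems

**Definition 1.** A *hybrid dynamical system* consists of:

1. smooth functions $h_1,\dots,h_M$ on $\mathbb R^n$, which define the domain $D=\{x:h_j(x)\ge0\ \forall j\}$ and the guards $G_j=\{x\in D:h_j(x)=0\}$;
2. a compact convex input set $U\subset\mathbb R^m$;
3. a smooth vector field $f(x,u)=f_0(x)+g(x)u$, bounded on $\mathbb R^n\times U$;
4. smooth reset maps $R_j:\mathbb R^n\to\mathbb R^n$.

Guards may intersect, and resets need not be invertible or commute. Discrete modes can be stored in a coordinate of $x$. Fix a horizon $T$ and an initial state $\xi_0\in D$ lying on no guard, and put $\mathcal U=L^2([0,T],U)$.

**Definition 2.** An *execution* for $u\in\mathcal U$ consists of a sequence $\sigma=(\sigma_1,\dots,\sigma_N)$, times $0=\tau_0\le\dots\le\tau_{N+1}=T$, and solutions $\xi_k:[\tau_{k-1},\tau_k]\to D$ of $\dot x=f(x,u)$, called *phases*. We require $\xi_1(0)=\xi_0$ and, for $k\le N$,
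$$\xi_k(\tau_k)\in G_{\sigma_k},\qquad \xi_{k+1}(\tau_k)=R_{\sigma_k}(\xi_k(\tau_k)).$$
The execution and its input are *simple* if no events coincide: $\tau_N<T$, each $\xi_k(\tau_k)$ with $k\le N$ lies on only one guard, and $\xi_{N+1}(T)$ lies on none.

**Assumption 1.** There is $c_0\in(0,\frac12]$ such that $Dh_j(x)f(x,u)\le-c_0$ whenever $|h_j(x)|\le1$ and $u\in U$.

The threshold $1$ is only a normalization of $h_j$. The assumption gives a *no-return property*: once a solution of $\dot x=f(x,u)$ has $h_j\le0$, it has $h_j<0$ at all later times.

**Assumption 2.** If $x\in G_j$, then $R_j(x)\in D$, and $R_j(x)\in G_i$ only if $i\ne j$ and $x\in G_i$. No execution of length at most $T$ has more than $\bar N$ jumps.

Each input therefore has at least one execution, and only finitely many. A simple input has exactly one, and all its phases have positive duration.

### 2.2 The Hybrid Clock

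We build a clock in which every jump happens at an integer. Let $\ell$ be the running cost, adjoin time and accumulated cost to the state, and put
$$z=(t,x,y),\qquad F(z,w)=(1,f(x,w),\ell(x,w)).$$
Let $\chi$ be smooth and nondecreasing, with $\chi(r)=r$ for $r\le\frac12$ and $\chi(r)=1$ for $r\ge1$. Treat the horizon as guard number $0$ and define
$$\Gamma_0(z)=T-t,\qquad \Gamma_j(z)=e^{-t}\chi(h_j(x))\quad(j\ge1).$$
For $j\ge1$, $t\le T+1$ and $h_j\ge-c_0/2$, Assumption 1 gives
$$-D\Gamma_jF=e^{-t}\big(\chi(h_j)-\chi'(h_j)Dh_jf\big)\ge e^{-T-1}c_0/2 .$$
Blend this expression with the constant $1$, using a cutoff in $(t,x)$. This gives a smooth function $\omega_j(z,w)\ge c$ which is affine in $w$ and equals $-D\Gamma_jF$ near $\{t\le T,\ h_j\ge0\}$. Put $\omega_0=1$.

Given $\sigma$ with $N\le\bar N$, set $\sigma_{N+1}=0$ and $\mathcal V_\sigma=L^2([0,N+1],U)$. For $v\in\mathcal V_\sigma$ consider
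$$\frac{dz}{ds}=\frac{b\,F(z,v)}{\omega_{\sigma_k}(z,v)},\qquad\frac{db}{ds}=0,\qquad s\in(k-1,k).\tag{1}$$
Start from $z(0)=(0,\xi_0,0)$. At $s=k\le N$, replace $x$ by $R_{\sigma_k}(x)$. At the start of phase $k$, set $b=\Gamma_{\sigma_k}(z)$.

The jumps of (1) occur at fixed values of $s$. Since $f$ and $1/\omega_j$ are bounded, its solutions exist for every $v$ and stay in one compact set.

### 2.3 Relaxed Hybrid Dynamics

This subsection recalls the construction of Westenbroek et al. (2018, 2021), and is used only in Theorem 2. There is one guard $G$, and the reset $R$ maps it diffeomorphically onto $R(G)$. Executions stay in a compact manifold with boundary $G\cup R(G)$, and $f$ points inward along $R(G)$.

Gluing $G$ to $R(G)$ produces the *hybrid manifold*. Near the seam it has coordinates $(\zeta,r)$, with $\zeta\in G$ and with $r<0$ before the jump. Let $f_1,f_2$ be the vector fields on the two sides, extended smoothly across $r=0$. The relaxation inserts a strip $0\le r\le\varepsilon$ on which
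$$f^\varepsilon=\big(1-\alpha(r/\varepsilon)\big)f_1(\zeta,r,u)+\alpha(r/\varepsilon)f_2(\zeta,r-\varepsilon,u).$$
Here $\alpha$ is a smooth monotone step, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The costs are interpolated likewise. We take the extended fields to be affine in $u$ with $\dot r\ge c$, and the extended running costs to be strongly convex in $u$.

## 3. OPTIMAL CONTROL

### 3.1 Hybrid Optimal Control Problems

The cost of an execution is $\int_0^T\ell(\xi,u)\,dt+\varphi(\xi_{N+1}(T))$. Let $J(u)$ be the least cost of an execution for $u$. The problem is to minimize $J$ over $\mathcal U$, and local minimality refers to the $L^2$ norm.

**Assumption 3.** The costs $\ell,\varphi$ are smooth, and $\ell_{uu}\succeq\gamma I$ for some $\gamma>0$.

Assumptions 1–3 are in force from now on. Let $H(x,\lambda,w)=\ell(x,w)+\lambda f(x,w)$.

**Definition 3.** A simple input $u$ is an *extremal* if there is an adjoint $\lambda$, absolutely continuous on each phase, such that:

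1. $\dot\lambda=-H_x$, $\lambda(T)=D\varphi$, and $\lambda(\tau_k^-)-\lambda(\tau_k^+)DR_{\sigma_k}$ is a multiple of $Dh_{\sigma_k}$;
2. $u(t)$ minimizes $H(\xi(t),\lambda(t),\cdot)$ over $U$ for almost every $t$;
3. this minimum has the same constant value on all phases.

These are the conditions of the hybrid maximum principle. The last one expresses optimality of the jump times.

### 3.2 Recasting the Problem in the Hybrid Clock

For the solution of (1), define
$$J_\sigma(v)=y(N+1)+\varphi(x(N+1)),\qquad c_{kj}(v)=-\Gamma_j(z(k^-)),$$
where $1\le k\le N+1$, $0\le j\le M$ and $j\ne\sigma_k$. Call $v$ *feasible* if all $c_{kj}(v)\le0$, and *strictly feasible* if all are negative. We also write $\tau_k(v)=t(k)$.

**Lemma 1.**

(a) Through $u(t(s))=v(s)$, each feasible $v$ describes an execution with sequence $\sigma$ and cost $J_\sigma(v)$. Every such execution arises this way.

(b) This correspondence is a homeomorphism between strictly feasible $v$ and simple inputs with sequence $\sigma$.

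(c) There is one constant $L$ such that each functional $\Phi\in\{J_\sigma,c_{kj},\tau_k\}$ has an $L$-Lipschitz gradient on $\mathcal V_\sigma$, and
$$|\Phi(v')-\Phi(v)-\langle\nabla\Phi(v),v'-v\rangle|\le\tfrac L2\|v'-v\|^2 .$$

(d) A strictly feasible $v$ is stationary for $J_\sigma$ if and only if $u$ is an extremal. In that case $v$ is Lipschitz on each phase.

### 3.3 Smoothed Optimal Control Problems

**Definition 4.** Let $u^*$ be a simple strict local minimizer, represented by $v^*$. Its $k$-th jump is a *movable discontinuity* if:

1. $u^*(\tau_k^-)\ne u^*(\tau_k^+)$;
2. for some non-integer $s_0$, we have $v^*(s_0)\in\operatorname{int}U$ and $\nabla\tau_k(v^*)(s_0)\ne0$.

The second condition says that an unsaturated part of the input influences the jump time to first order. No second-order condition is assumed.

**Theorem 1.** Let $u^*$ be a simple strict local minimizer with a movable discontinuity. There are an arbitrarily small closed ball $B\subset\mathcal U$ about $u^*$, constants $c,C$, and distinct simple inputs $u_\beta\in B$, defined for all small $\beta\ne0$ and tending to $u^*$ as $\beta\to0$, with the following properties. Put $E_\beta=J(u_\beta)-J(u^*)$.

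(a) The input $u_\beta$ is not an extremal, and $E_\beta\ge c\beta^2$.

(b) Nevertheless $J$ has no first-order descent at $u_\beta$:
$$J(u)\ge J(u_\beta)-C|\beta|\,\|u-u_\beta\|^2\qquad(u\in B).$$

Now let $\varepsilon>0$, and let $\tilde J:\mathcal U\to\mathbb R$ be any functional with $|\tilde J-J|\le\varepsilon$ on $B$.

(c) If $\tilde J$ is continuous and has a gradient, and $\varepsilon\le c|\beta|$, then some $\tilde u$ satisfies
$$\|\tilde u-u_\beta\|\le\sqrt{\varepsilon/|\beta|},\qquad\operatorname{res}(\tilde J,\tilde u)\le C\sqrt{|\beta|\varepsilon}.$$

(d) Let $\varepsilon\le E_\beta$. Consider a polygonal path in $\mathcal U$ which starts at $u_\beta$, satisfies $\tilde J\le\tilde J(u_\beta)$ throughout, and ends where $J-J(u^*)\le E_\beta/2$. Its number of segments is at least
$$c\,E_\beta^{-1/2}\log(1+E_\beta/\varepsilon).$$

Part (d) places no restriction on the search directions. It covers gradient, conjugate gradient, quasi-Newton and Newton directions, with any line search that does not step over values above the initial cost. For a fixed starting point the bound diverges as $\varepsilon\to0$. The choice $|\beta|=C\sqrt\varepsilon$, with $C$ large, gives a worst case of order at least $\varepsilon^{-1/2}$, by (A.9).

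The mechanism is as follows. Every input of low cost must switch sharply at its own jump time. The average of two such inputs with different jump times switches twice, by half the required amount each time. A segment of low cost can therefore move the jump time only slightly.

For the relaxed costs $J^\varepsilon$ of Section 2.3, the scale $\sqrt\varepsilon$ in part (c) is sharp.

**Theorem 2.** Consider the setting of Section 2.3.

(a) Suppose that, along a sequence $\varepsilon\to0$, the inputs $u^\varepsilon$ converge weakly to a simple input $u$ and $\operatorname{res}(J^\varepsilon,u^\varepsilon)=o(\sqrt\varepsilon)$. Then $u^\varepsilon\to u$ in norm and $u$ is an extremal.

(b) Suppose some simple strict local minimizer has a movable discontinuity. For every $\eta>0$ there are inputs with $\operatorname{res}(J^\varepsilon,u^\varepsilon)\le\eta\sqrt\varepsilon$, for all small $\varepsilon$, which converge to a simple input that is not an extremal.

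### 3.4 Descent in the Hybrid Clock

For feasible $v$, the optimality function of the method of centers (Polak (2012)) is
$$\theta_\sigma(v)=\min_{v+\Delta\in\mathcal V_\sigma}\Big[\max\Big\{\langle\nabla J_\sigma(v),\Delta\rangle,\ \max_{k,j}\big(c_{kj}(v)+\langle\nabla c_{kj}(v),\Delta\rangle\big)\Big\}+\tfrac L2\|\Delta\|^2\Big].\tag{2}$$
It is nonpositive, and $\theta_\sigma(v)=0$ is the Fritz John condition for minimizing $J_\sigma$ subject to $c_{kj}\le0$.

**Algorithm.** Fix $\delta>0$. Simulate any input, and represent its execution by a feasible pair $(\sigma,v)$. Then repeat whichever step applies.

- **Step A ($v$ is strictly feasible).** Put $v^+=\Pi(v-\nabla J_\sigma(v)/L)$. Stop if $L\|v^+-v\|\le\delta$. Otherwise move to $v^+$ if it is feasible. If it is not, move to a feasible point of the segment $[v,v^+]$ at which a constraint is active.
- **Step B (a constraint is active).** Represent each execution of the current input by a pair $(\sigma',v')$, and solve (2) for it. If some resulting pair $(\sigma',v'+\Delta)$ lowers the current cost by at least $\delta^2/(2L)$, move to it. Otherwise stop.

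Step B changes the mode sequence. It adds or removes jumps at the horizon and reorders jumps where guards intersect.

**Theorem 3.**

(a) From an initial cost $J^0$, the algorithm stops within $2+4L(J^0-\inf J)/\delta^2$ steps. If it stops in Step B, every examined pair $(\sigma',v')$ costing no more than the current one has $\theta_{\sigma'}(v')>-\delta^2/(2L)$.

(b) If, along a sequence $\delta\to0$, the outputs converge weakly to a simple input, then they converge in norm and the limit is an extremal.

(c) Let $u^*$ be a simple local minimizer with values in a compact subset of $\operatorname{int}U$. Suppose that $J_\sigma(v)-J_\sigma(v^*)\ge c\|v-v^*\|^2$ near $v^*$. There is $\vartheta<1$ such that, from every input near $u^*$, each move multiplies the gap $J-J(u^*)$ by at most $\vartheta$.

When Theorems 1 and 3(c) both apply, the number of steps needed to halve the gap from $u_\beta$ is bounded in the hybrid clock. For descent along line segments in the original time it is unbounded, whichever smoothing with error $\varepsilon\le E_\beta$ is used.

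## 4. APPLICATIONS

### 4.1 A System on the Circle

Take $\dot x=u$, $U=[\frac12,3]$, $h=1-x$, $R\equiv-4$, $\xi_0=0$, $T=1$ and $\varphi=0$. Let $\ell=\frac12(u-\varpi(x))^2$, where $\varpi$ is smooth, equals $2$ on $[0,1]$ and equals $1$ on $[-4,-1]$. Executions stay in $[-4,1]$, and the hybrid manifold is a circle. If the jump occurs at time $\tau$, then
$$J(u)=\tfrac12\int_0^\tau(u-2)^2dt+\tfrac12\int_\tau^1(u-1)^2dt,\qquad\int_0^\tau u\,dt=1 .$$

The unique minimizer $u^*$ equals $2$ before $t=\frac12$ and $1$ afterwards. A constant value $a$ on the first phase gives $\tau=1/a$, so the discontinuity is movable. Near $v^*$, the cost $J_\sigma$ is the integral of $|v-v^*|^2$ against a weight bounded below. Thus all three theorems apply. The input $u_\beta$ equals $\sqrt{4+2\beta}$ until the jump and $1$ afterwards.

Adding a small constant $\rho>0$ to $u^*$ advances the jump by $\rho/4+O(\rho^2)$. Subtracting it delays the jump by $\rho/2+O(\rho^2)$. Hence
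$$DJ(u^*;1)=\tfrac18,\qquad DJ(u^*;-1)=\tfrac14 .$$
No limit of linear functionals takes both values. Theorem 1 of Westenbroek et al. (2021), which asserts convergence of all directional derivatives whenever the final state is off the guard, therefore needs a further hypothesis that excludes this optimal input.

Ordinary initial guesses also lead to non-extremal points. Suppose $u$ is continuous and equals $a>1$ up to the jump. Then $\nabla J(u)$ exists. It equals $a-1-\frac3{2a}$ before the jump and $u-1$ after it. Starting from any constant input between $1$ and $a_\infty=(1+\sqrt7)/2$, the exact gradient flow has a solution of this form, in which $a$ increases at rate $1-a+\frac3{2a}$. It converges to $a_\infty\approx1.82$ instead of the optimal value $2$.

### 4.2 Mechanical Systems with Impacts

Mechanical guards have grazing points, so Assumption 1 fails globally. Theorems 1 and 3(c) are local, however, and apply near any simple execution with transversal impacts. To see this, adjoin time and a jump counter to the state. Replace the guards by the boundaries of small smooth caps lying just behind the impact points, agreeing with the guards near those points. Then modify $f$ away from the execution so that it is bounded and points into the caps. Nearby executions are unchanged.

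Suppose $h$ depends only on the configuration, so that $Dh\,g=0$, and let $\ell=\ell_0(x)+\frac12|u|^2$. An unsaturated extremal has $u^\top=-\lambda g$, so at an impact
$$(u^+-u^-)^\top=-\lambda^+\big[g(x^+)-DR(x^-)g(x^-)\big].$$
The input is continuous only if the adjoint annihilates this matrix. For a ball with vertical thrust and restitution $r_c\in(0,1]$, the relation becomes $u^-=-r_cu^+$. The optimal thrust is thus discontinuous at every bounce where it is nonzero.

For a concrete case, drop the ball so that without thrust it bounces once before $T$ and is airborne at $T$. Take $U=[-1,1]$ and minimize $\frac12\int u^2dt$ plus $\nu$ times the final height. Near this execution the clock rate can be taken independent of $u$, so $J_\sigma$ is twice continuously differentiable in $L^2$. Its Hessian is coercive at $\nu=0$, $v=0$, and the implicit function theorem gives an unsaturated minimizer with quadratic growth for small $\nu$. It has $u^+=-\nu(T-\tau)$, and thrust changes the fall time. Theorems 1 and 3(c) therefore both apply for small $\nu\ne0$.

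## 5. DISCUSSION

Near a minimizer with a movable discontinuity, an obstacle to descent comes from indexing the input by time, and accurate smoothing preserves it. Indexing the input by the hybrid clock removes it.

The lower bound is a worst case over starting points. It does not cover methods which raise the true cost substantially, such as continuation from a coarse smoothing, or methods which search along curves generated by feedback. The upper bound counts steps in function space. Its constant depends on $T$ and $\bar N$, and Step B examines every ordering of simultaneous events. Creating impacts through grazing, and avoiding this enumeration, remain open.

## APPENDIX: PROOFS

### A.1 Weak Limits

Let $u_i\rightharpoonup u$ in $\mathcal U$, with $u$ simple. The field $f$ is bounded and affine in the input. By the Arzelà–Ascoli theorem and uniqueness, solutions of $\dot x=f(x,u_i)$ with convergent initial data converge uniformly.

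On phase $k\le N$ of $u$, only $h_{\sigma_k}$ vanishes. It does so only at the end of the phase, where it changes sign along the continued solution. No $h_j$ vanishes on the last phase. By induction on $k$, the input $u_i$ is eventually simple with the same sequence, and its jump times and phases converge to those of $u$. In particular, simple inputs with a given sequence form an open set.

Replacing the state of $u_i$ by that of $u$ changes the cost by $o(1)$. Strong convexity and weak convergence then give
$$J(u_i)\ge J(u)+\tfrac\gamma2\|u_i-u\|^2+o(1).\tag{A.1}$$

### A.2 Estimates in the Hybrid Clock

Write (1) as $dZ/ds=\mathbf F_k(Z,v)$ with $Z=(z,b)$, and its jumps as $Z(k^+)=\mathbf R_k(Z(k^-))$. Let
$$\Phi(v)=\psi\big(Z(1^-),\dots,Z((N+1)^-)\big)$$
with $\psi$ smooth. Define the adjoint $P=(p,p_b)$ by
$$\frac{dP}{ds}=-P\,\partial_Z\mathbf F_k,\qquad P(k^-)=P(k^+)D\mathbf R_k+\partial_k\psi,\qquad P(N+1)=\partial_{N+1}\psi .$$
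Put $K^v(s,w)=P(s)\mathbf F_k(Z(s),w)$.

By Gronwall's inequality, replacing $v$ by $v'$ changes $Z$ and $P$ uniformly by $O(\|v'-v\|_1)$. Thus $K^v(s,\cdot)$ is bounded in $C^2(U)$, and
$$\|K^{v'}(s,\cdot)-K^v(s,\cdot)\|_{C^1(U)}\le C\|v'-v\|_1.\tag{A.2}$$
If $\Delta Z$ is the change in $Z$, then on each phase
$$\frac d{ds}(P\Delta Z)=K^v(s,v')-K^v(s,v)+O\big(|\Delta Z|^2+|\Delta Z||v'-v|\big).$$
Linearizing the jumps and $\psi$ produces errors $O(|\Delta Z|^2)$. Integrating and summing over the phases gives
$$\Phi(v')-\Phi(v)=\int\big[K^v(s,v'(s))-K^v(s,v(s))\big]ds+O(\|v'-v\|_1^2).\tag{A.3}$$

Now let $\Phi=J_\sigma$ or $\Phi=J_\sigma+\beta\tau_k$ with $|\beta|\le1$, and suppose $b\ge c$ on all phases. The $y$-component of $p$ equals $1$. Hence $K=K^v(s,\cdot)$ is a quotient $A/\omega$, where $A$ is $b\gamma$-strongly convex and $\omega$ is positive and affine. The strongly convex function $w'\mapsto A(w')-K(w)\omega(w')$ vanishes at $w$ and has derivative $\omega(w)K_w(w)$ there. Therefore
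$$\omega(w')\big(K(w')-K(w)\big)\ge\omega(w)K_w(w)(w'-w)+\tfrac{b\gamma}2|w'-w|^2 .$$
So the only stationary point of $K$ on $U$ is its minimizer $\hat w$, and
$$K(w)-K(\hat w)\ge c|w-\hat w|^2,\qquad K_w(w)(w-\hat w)\ge c|w-\hat w|^2.\tag{A.4}$$
Adding the first inequality for two such functions $K,K'$ gives
$$|\hat w-\hat w'|\le C\|K-K'\|_{C^1(U)}.\tag{A.5}$$
In particular, $\hat w$ is Lipschitz in $s$ on each phase, uniformly in $v$.

Finally, let $w^+=\Pi(w-K_w(w)^\top/L)$. The projection inequality gives $K_w(w)(w^+-\hat w)\le L|w-w^+||w^+-\hat w|$. Combining it with (A.4) at $w^+$ and the Lipschitz continuity of $K_w$ yields
$$|w-\hat w|\le C|w-w^+|.\tag{A.6}$$

### A.3 Proof of Lemma 1

**(a)** Let $v$ be feasible, and suppose inductively that phase $k$ starts in $[0,T]\times D$. Then $b\ge0$, so $t$ is nondecreasing. We have $t(k)\le T$ by the constraint $c_{k0}$ if $k\le N$, while $t(N+1)=T$ directly.

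If $b=0$, the phase has zero duration and already has $\Gamma_{\sigma_k}=0$. If $b>0$, then $d\Gamma_{\sigma_k}/ds=-b$ while $\Gamma_{\sigma_k}\ge0$, so
$$\Gamma_{\sigma_k}(z(s))=b\,(k-s).\tag{A.7}$$
In this case $s\mapsto t(s)$ is bi-Lipschitz, and $x$ solves $\dot x=f(x,u)$.

The other functions $h_j$ are nonnegative at the end of the phase, hence throughout it by the no-return property. By Assumption 2 the next phase starts in $D$, which completes the induction.

Conversely, given an execution, (A.7) defines $s(t)$ on each phase of positive duration, and hence defines $v$. On phases of zero duration $v$ may be chosen freely.

**(b)** Strict feasibility restates the definition of a simple execution. If $v_i\to v$ with $v$ strictly feasible, the time changes $t_i(s)$ converge uniformly. If $u_i\to u$ with $u$ simple, their inverses converge uniformly, by Section A.1 and (A.7). In both cases they are eventually uniformly bi-Lipschitz. Composition with such time changes preserves $L^2$ convergence, as follows by approximating the limit function by continuous functions.

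**(c)** Put $\nabla\Phi(v)(s)=K^v_w(s,v(s))^\top$. Then apply (A.2), (A.3) and Taylor's theorem in $w$. There are only finitely many sequences $\sigma$.

**(d)** Let $v$ be stationary. By (A.4) and (A.5), $v(s)$ minimizes $K^v(s,\cdot)$ and is Lipschitz on each phase. The system is autonomous on a phase, so the minimum is constant there. Write it as $b\mu_k$, so that $pF/\omega=\mu_k$ along $v$. Since $dp_b/ds=-\mu_k$ and $p_b(k^-)=0$, we have $p_b=\mu_k$ at the start of phase $k$.

On that phase write $\Gamma=\Gamma_{\sigma_k}$ and put $q=p+\mu_kD\Gamma$. Since $\omega=-D\Gamma F$,
$$qF(z,w)=\omega(z,w)\big(K^v(s,w)/b-\mu_k\big)\ge0,$$
with equality at $w=v(s)$. In the original time,
$$\dot p=-pF_z+\mu_k\omega_z,\qquad\omega_z=-\tfrac d{dt}D\Gamma-D\Gamma\,F_z .$$
Hence $\dot q=-qF_z$.

Let $\mathsf R(t,x,y)=(t,R_{\sigma_k}(x),y)$. The jump rule for $P$ reads $p^-=q^+D\mathsf R$. On the guard, $D\Gamma=(0,e^{-t}Dh_{\sigma_k},0)$. Thus
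$$q^-=q^+D\mathsf R+\mu_k(0,e^{-\tau_k}Dh_{\sigma_k},0),\qquad q(T)=(-\mu_{N+1},D\varphi,1).$$
It follows that $q=(-\mu_{N+1},\lambda,1)$, where $\lambda$ satisfies Definition 3 with $\min H=\mu_{N+1}$.

Conversely, given an extremal, read off the $\mu_k$ from the last display. Put $p=q-\mu_kD\Gamma$ and $p_b=\mu_k(k-s)$. The same identities show that $(p,p_b)$ is the adjoint of $J_\sigma$ and that $v(s)$ minimizes $K^v(s,\cdot)$. ∎

### A.4 Proof of Theorem 1

Write $\tau=\tau_k$, $w^\pm=u^*(\tau^\pm)$, $\kappa=|w^+-w^-|$ and $\eta=\kappa/10$.

*Construction.* Let $B_0$ be a closed ball about $u^*$, consisting of simple inputs with sequence $\sigma$, on which $u^*$ is the only minimizer. It is weakly compact. By Section A.1, $J+\beta\tau$ has a minimizer $u_\beta$ on $B_0$.

By (A.1), any sequence in $B_0$ whose costs tend to $J(u^*)$ converges to $u^*$ in norm. Since $J(u_\beta)\le J(u^*)+|\beta|T$, we obtain $u_\beta\to u^*$ and $E_\beta\to0$.

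By Lemma 1(b), $v_\beta\to v^*$, and $v_\beta$ is a local minimizer of $\Phi_\beta=J_\sigma+\beta\tau$. So $v_\beta(s)$ minimizes the corresponding function $K^{v_\beta}(s,\cdot)$. By (A.2) and (A.5), $v_\beta\to v^*$ uniformly.

**(a)** There is a fixed interval $I_0$ about $s_0$ on which $v_\beta$ stays a fixed distance from $\partial U$ and $|\nabla\tau(v_\beta)|\ge c$. Stationarity gives
$$\nabla J_\sigma(v_\beta)=-\beta\nabla\tau(v_\beta)\ne0\quad\text{on }I_0 .$$
So $v_\beta$ determines $\beta$, and $u_\beta$ is not an extremal by Lemma 1(d).

The input $v_\beta-L^{-1}\mathbf 1_{I_0}\nabla J_\sigma(v_\beta)$ is admissible and close to $v^*$. Its cost is at least $J(u^*)$, and by Lemma 1(c) it is at most $J(u_\beta)-c\beta^2$. This proves (a).

*Inputs of low cost switch sharply.* Choose $r_1$ such that every $v$ within $2r_1$ of $v^*$ is strictly feasible, has $b\ge c$, and represents an input in $B_0$. Suppose $v$ and $v_\beta$ are within $r_1$ of $v^*$. Define the *excess*
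$$e(u)=\Phi_\beta(v)-\Phi_\beta(v_\beta)\ge0 .$$
Put $\Delta=v-v_\beta$ and $I=\{s:|\Delta(s)|>\eta\}$. Let $v'$ equal $v_\beta$ on $I$ and $v$ elsewhere. Then $\|v'-v^*\|\le2r_1$, so $\Phi_\beta(v')\ge\Phi_\beta(v_\beta)$.

Apply (A.3) at $v'$, replace $K^{v'}$ by $K^{v_\beta}$ using (A.2), and then use (A.4). This gives
$$e(u)\ge\Phi_\beta(v)-\Phi_\beta(v')\ge\int_I\big(c|\Delta|^2-C\|\Delta\|_1|\Delta|\big)ds\ge\tfrac c2\eta^2|I|,$$
once $r_1$ is small compared with $\eta$.

The time changes are uniformly bi-Lipschitz and send $\tau(u)$ to $k$. Also, $v^*$ has one-sided limits $w^\pm$ at $k$, and $v_\beta\to v^*$ uniformly. We can therefore choose a short interval $W$ about $\tau(u^*)$, and then any sufficiently small ball $B$, such that the following holds for small $\beta$.

> **(S)** Each $u\in B$ has $\tau(u)\in W$. For $t\in W$ outside a set of measure at most $Ce(u)$, the value $u(t)$ is within $2\eta$ of $w^-$ if $t<\tau(u)$, and within $2\eta$ of $w^+$ if $t>\tau(u)$.

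**(b)** Note that $e(u_\beta)=0$. Between $\tau(u)$ and $\tau(u_\beta)$, outside the exceptional set, (S) gives $|u-u_\beta|\ge\kappa-4\eta\ge\kappa/2$. Hence
$$|\tau(u)-\tau(u_\beta)|\le Ce(u)+4\kappa^{-2}\|u-u_\beta\|^2 .$$
Substitute this into the identity
$$J(u)-J(u_\beta)=e(u)-\beta\big(\tau(u)-\tau(u_\beta)\big).\tag{A.8}$$
For $C|\beta|\le1$ we obtain (b).

**(c)** With the constant from (b), put $\Psi=\tilde J+C|\beta|\,\|\cdot-u_\beta\|^2$. Then $\Psi(u_\beta)\le\inf_B\Psi+2\varepsilon$. Let $\rho=\sqrt{\varepsilon/|\beta|}$. The variational principle of Ekeland (1974) gives $\tilde u\in B$, within $\rho$ of $u_\beta$, which minimizes $\Psi+(2\varepsilon/\rho)\|\cdot-\tilde u\|$ on $B$.

For small $\beta$ and $\varepsilon\le c|\beta|$, this point is not on the bounding sphere of $B$. Therefore
$$\langle\nabla\tilde J(\tilde u),u-\tilde u\rangle\ge-\big(2\varepsilon/\rho+2C|\beta|\rho\big)\|u-\tilde u\|\qquad(u\in\mathcal U).$$
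For $u=\Pi(\tilde u-\nabla\tilde J(\tilde u))$, the left side is at most $-\|u-\tilde u\|^2$. This proves (c).

**(d)** While the path is in $B$, it satisfies
$$J\le J(u_\beta)+2\varepsilon\le J(u^*)+3E_\beta .$$
By the construction above, $J-J(u^*)$ has a positive lower bound on the bounding sphere of $B$. So for small $\beta$ the path stays in $B$.

Let its vertices be $u^0=u_\beta,u^1,\dots,u^Q$, and put $d_i=|\tau(u^i)-\tau(u_\beta)|$. Consider the three inputs $u^i$, $u^{i+1}$ and their midpoint. Let $D_i$ be the length of the smallest interval containing their jump times.

At a time inside this interval, (S) assigns each input one of the values $w^\pm$, and the three values are not all equal. The value assigned to the midpoint thus differs by at least $\kappa/2$ from the average of the other two. Outside the three exceptional sets this difference is at most $4\eta<\kappa/2$. So those sets cover the interval, up to a null set.

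By (A.8), each of the three inputs has excess at most $2\varepsilon+|\beta|(d_i+D_i)$. Hence
$$D_i\le C\big(2\varepsilon+|\beta|(d_i+D_i)\big).$$
Put $a_i=2\varepsilon+|\beta|d_i$. For $C|\beta|\le\frac12$ we get $D_i\le2Ca_i$, and so $a_{i+1}\le(1+2C|\beta|)a_i$.

We have $a_0=2\varepsilon$. At the last vertex, (A.8) and $e\ge0$ give $|\beta|d_Q\ge E_\beta/2$. Therefore
$$Q\ge\frac1{2C|\beta|}\log\Big(1+\frac{E_\beta}{4\varepsilon}\Big).\tag{A.9}$$
The claim follows from (a) and the inequality $\log(1+r/4)\ge\frac14\log(1+r)$. ∎

### A.5 Proof of Theorem 2

For every input, a passage through the strip takes time $O(\varepsilon)$ and changes $\zeta$ by $O(\varepsilon)$. By Gronwall's inequality and transversality, these errors remain $O(\varepsilon)$ at later jumps. Hence $J^\varepsilon=J+O(\varepsilon)$ uniformly near a simple input. Part (b) follows from Theorem 1(c) on fixing $|\beta|$ sufficiently small compared with $\eta^2$.

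For (a), put $\delta_\varepsilon=\operatorname{res}(J^\varepsilon,u^\varepsilon)$. Let $H^\varepsilon$ and $\lambda^\varepsilon$ be the Hamiltonian and adjoint of the relaxed problem. As in Section A.1, the relaxed phases converge to those of $u$, and the passages through the strip shrink to its jump times.

The state derivatives of the relaxed field and running cost, and the derivatives of these in $u$, are $O(1)$ off the strip and $O(1/\varepsilon)$ on it. Their time integrals are bounded, so $\lambda^\varepsilon$ is bounded. Along a subsequence it converges on each phase to some $\lambda$.

Let $\hat u^\varepsilon(t)$ minimize $H^\varepsilon$. The argument for (A.6) gives $\|u^\varepsilon-\hat u^\varepsilon\|\le C\delta_\varepsilon$. Away from the jump times, $\hat u^\varepsilon$ converges to the minimizer of $H(\xi,\lambda,\cdot)$. Thus $u^\varepsilon\to u$ in norm and condition 2 of Definition 3 holds. The adjoint equation and terminal condition pass to the limit.

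The $\zeta$-derivatives of $H^\varepsilon$ are bounded, so the $\zeta$-components of $\lambda^\varepsilon$ change by $O(\varepsilon)$ across the strip. Hence $\lambda^--\lambda^+DR$ vanishes on the tangent space of $G$. This completes condition 1.

The minimum $\mathsf H^\varepsilon(t)$ of $H^\varepsilon$ is Lipschitz in $t$. Almost everywhere,
$$\dot{\mathsf H}^\varepsilon=H^\varepsilon_x(\hat u^\varepsilon)f^\varepsilon(u^\varepsilon)-H^\varepsilon_x(u^\varepsilon)f^\varepsilon(\hat u^\varepsilon).$$
This is bounded by $C|u^\varepsilon-\hat u^\varepsilon|$ off the strip and by $C\varepsilon^{-1}|u^\varepsilon-\hat u^\varepsilon|$ on it. By the Cauchy–Schwarz inequality, the total variation of $\mathsf H^\varepsilon$ is at most $C\delta_\varepsilon(1+\varepsilon^{-1/2})$, which tends to zero. This gives condition 3. The argument applies to every subsequence, so the whole sequence converges in norm. ∎

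### A.6 Proof of Theorem 3

**(a)** In Step A, the projection inequality gives $\langle\nabla J_\sigma(v),v^+-v\rangle\le-L\|v^+-v\|^2$. By Lemma 1(c), the cost on $[v,v^+]$ never exceeds $J_\sigma(v)$, and
$$J_\sigma(v^+)\le J_\sigma(v)-\tfrac L2\|v^+-v\|^2.\tag{A.10}$$
In Step B, Lemma 1(c) shows that the minimizer of (2) satisfies
$$c_{kj}(v'+\Delta)\le\theta_{\sigma'}(v')\le0,\qquad J_{\sigma'}(v'+\Delta)\le J_{\sigma'}(v')+\theta_{\sigma'}(v').$$
So all iterates are feasible, and the claim about stopping in Step B follows.

Each full move in Step A and each move in Step B gains at least $\delta^2/(2L)$. Each shortened move in Step A is followed by Step B. This gives the bound on the number of steps.

**(b)** By Section A.1, the outputs are eventually simple with a common sequence, and satisfy $c_{kj}\le-c$ and $b\ge c$. They were therefore produced by stopping in Step A.

By (A.5) and (A.6), each output $v$ is within $C\delta$ of a function which is uniformly Lipschitz on each phase. Every subsequence thus has a further subsequence converging in $L^2$. Its limit is strictly feasible and, by Lemma 1(c), stationary. Parts (b) and (d) of Lemma 1 finish the proof.

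**(c)** Here $\nabla J_\sigma(v^*)=0$. We first show that, for $\Delta=v-v^*$ small in $L^2$,
$$\langle\nabla J_\sigma(v),\Delta\rangle\ge c\|\Delta\|^2.\tag{A.11}$$
For $\eta>0$, split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=\Delta\mathbf 1_{\{|\Delta|\le\eta\}}$. Then $\|\Delta_2\|_1\le\|\Delta\|^2/\eta$.

Let $\jmath(\rho)=J_\sigma(v^*+\rho\Delta_1)$ for $\rho\in[0,1]$. Differentiating (1) three times in $\rho$ and applying the inequalities of Gronwall and Hölder gives
$$|\jmath'''|\le C\int|\Delta_1|^3ds\le C\eta\|\Delta_1\|^2 .$$
Since $\jmath'(0)=0$, quadratic growth yields
$$\jmath'(1)=2\big(\jmath(1)-\jmath(0)\big)+O(\eta\|\Delta_1\|^2)\ge c\|\Delta_1\|^2$$
for a small fixed $\eta$.

Wherever $\Delta_1\ne0$, the inputs $v$ and $v^*+\Delta_1$ agree. So (A.2) gives
$$\langle\nabla J_\sigma(v),\Delta_1\rangle\ge\jmath'(1)-C\|\Delta_2\|_1\|\Delta_1\|_1 .$$
Applying (A.4) to $K^{v^*}$, and then (A.2), gives
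$$\langle\nabla J_\sigma(v),\Delta_2\rangle\ge c\|\Delta_2\|^2-C\|\Delta\|_1\|\Delta_2\|_1 .$$
Both error terms are $O(\|\Delta\|^3/\eta)$. Adding the two inequalities proves (A.11).

We have $\|v^+-v^*\|\le2\|v-v^*\|$. Together with (A.10) and quadratic growth, this keeps iterates which start near $v^*$ in a small ball of strictly feasible points. Every move is then a full move in Step A.

Applying (A.11) at $v^+$, followed by the projection inequality and Lemma 1(c), gives
$$c\|v^+-v^*\|^2\le2L\|v^+-v\|\,\|v^+-v^*\|.$$
Hence, by Lemma 1(c) and (A.10),
$$J_\sigma(v^+)-J_\sigma(v^*)\le\tfrac L2\|v^+-v^*\|^2\le C\big(J_\sigma(v)-J_\sigma(v^+)\big).$$
This is the claim, with $\vartheta=C/(1+C)$. ∎
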